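# Implicit MCMC Methods Beyond the Courant Restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical analysts use implicit methods to escape restrictions on the time-step. In Markov chain Monte-Carlo, implicitness is known to keep the acceptance probability bounded away from zero when the target is a change of measure from a Gaussian. For a non-Gaussian product measure on $\mathbb R^n$ with scales $i^{-\kappa}$, existing theory gives the unpreconditioned implicit midpoint proposal the same time-step as the explicit one, suggesting a complexity of $n^{2\kappa+1/3}$.

This article determines the complexity of the unpreconditioned Metropolis-adjusted $\theta$-method over all state-independent schedules of $\theta$ and the time-step. The reference density is smooth, log-concave and non-Gaussian, with a non-degenerate mode. The potential of the change of measure is bounded below and bounded on balls. Complexity means the mixing time of the lazy chain from a warm start at fixed accuracy, with each implicit solve counted as one step. If the density is not symmetric about its mode, the complexity is of order $n^{2\kappa+1/3}$. If it is symmetric, very long time-steps are also accepted. For $\kappa>1/2$, a random choice between one short and one long step then mixes in order $n^{\kappa+1/6}$ steps, and no schedule does better. Taking two midpoint steps before accepting or rejecting gives the same order without symmetry. We find the exact order for every $\kappa>0$.

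**Mathematics Subject Classification.** Primary 65C40; Secondary 60J22, 65C30.

**Keywords.** MCMC, implicit midpoint rule, non-Gaussian reference measure, Courant restriction, mixing time.

## 1. Introduction

Beskos and Stuart [3] study the effect of gradients, preconditioning and implicitness on Metropolis-Hastings methods for a hierarchy of targets. They consider implicitness only for a Gaussian reference measure, which the Crank-Nicolson proposal preserves exactly. Their critical exponent is defined by enlarging the time-step until acceptance first fails. We ask what happens, for a non-Gaussian reference measure, if one goes on enlarging it. We show that acceptance can return, and that the long steps move precisely the components which the short steps leave almost at rest.

Section 2 describes the targets and Section 3 the algorithms. Section 4 states the results and relates them to earlier work, and Section 5 gives conclusions and open questions. All proofs are in the Appendix.

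## 2. Structure of the Target

We consider a change of measure from a scaled product on $\mathbb R^n$:

$$\pi(x)=\frac1Z\,e^{-\Phi_n(x)}\pi_0(x),\qquad \pi_0(x)=\prod_{i=1}^n\frac1{\lambda_i}f\Big(\frac{x_i}{\lambda_i}\Big),\qquad \lambda_i=i^{-\kappa},\quad\kappa>0. \tag{1}$$

Write $f=e^{-U}$ and $V=-\log\pi_0$. The following two conditions are assumed throughout.

**Condition 1.** *(i) $U$ is smooth and convex, and it and its derivatives grow at most polynomially. (ii) $U'(0)=0$ and $b:=U''(0)>0$. (iii) $U$ is not quadratic.*

Placing the mode at the origin is only a normalisation. Examples are the logistic density and, up to additive constants, $U(u)=u^2+u^4$ and $U(u)=\sqrt{1+u^2}$. The condition forces $U$ to grow at least linearly, so all moments of $f$ are finite.

**Condition 2.** *$\Phi_n$ is measurable. There are weights $\omega_i\ge0$ with $\sum_i\omega_i\le1$, and a non-decreasing function $B$ independent of $n$, such that*

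$$0\le\Phi_n(x)\le B\Big(\sum_{i=1}^n\omega_i\,x_i^2/\lambda_i^2\Big).$$

After adding a constant, this includes the uniformly bounded $\Phi_n$ of [3]. For $\kappa>1/2$ it also includes truncations of any measurable potential on $\ell^2$ which is bounded below and bounded on balls: take $\omega_i\propto\lambda_i^2$.

## 3. Metropolis-Hastings Methods

**3.1. Proposals.** As in [3, Section 5.3], proposals discretise the Langevin equation of the reference measure, and $\Phi_n$ enters only through the acceptance probability. We use no preconditioner. There are two kinds of *move*.

- **Single step.** For $\theta\in[0,1]$ and $\Delta s>0$, solve
$$y=x-\Delta s\,\nabla V\big(\theta y+(1-\theta)x\big)+\sqrt{2\Delta s}\,\xi,\qquad\xi\sim\mathcal N(0,I), \tag{2}$$
and accept or reject $y$ by the Metropolis-Hastings rule. Convexity gives a unique solution. The choice $\theta=0$ is the explicit Langevin proposal, and $\theta=\frac12$ is the implicit midpoint proposal of [7, 13].

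- **Double step.** Apply (2) twice with $\theta=\frac12$, the same $\Delta s$ and independent noises. Accept or reject the end point, using the ratio of the densities of the reversed and forward paths. This way of correcting a sequence of proposals is standard; see for example [15].

For $r\in\{1,2\}$ midpoint steps $x=x^{(0)},\dots,x^{(r)}=y$, the Jacobians cancel and the acceptance probability is

$$a=1\wedge\frac{\pi(y)}{\pi(x)}\exp\Big(\sum_{j=1}^r\Big\langle\nabla V\Big(\frac{x^{(j)}+x^{(j-1)}}2\Big),\,x^{(j)}-x^{(j-1)}\Big\rangle\Big).$$

Every move is $\pi$-reversible. The construction commutes with rotations and translations, so it does not require knowledge of the basis in which $\pi_0$ is a product.

We say that a move is in **case (S)** if $f$ is even or the move is a double step. Otherwise it is in **case (A)**.

**3.2. Schedules.** A *schedule* is a sequence of moves. It may be deterministic or random, but is chosen independently of the chain. We use the lazy chain, in which each scheduled move is attempted with probability $\frac12$.

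Fix $W\ge2$ and $\varepsilon\in(0,\frac14]$. The *mixing time* of a schedule is the least $N$ such that, for every initial law $\mu\le W\pi$, the law after $N$ moves is within $\varepsilon$ of $\pi$ in total variation. We take the infimum of the mixing time over three classes:

- $M_0(n)$, over schedules which repeat one single step;
- $M_1(n)$, over all schedules of single steps;
- $M_2(n)$, over all schedules of single and double steps.

The constants implied by $\asymp$ depend on $f,\kappa,B,W,\varepsilon$, but not on $n$.

## 4. Computational Complexity

Two time-steps govern all the results:

$$s_-=\Big(\sum_{i=1}^n\lambda_i^{-6}\Big)^{-1/3}\asymp n^{-2\kappa-1/3},\qquad s_+=\sum_{i=1}^n\lambda_i^2 .$$

The first is the Courant restriction of [1, 3]. The second is proportional to the trace of the covariance of $\pi_0$, and is bounded when $\kappa>1/2$.

The reason for the second scale is as follows. Component $i$ sees the effective step $h_i=\Delta s/\lambda_i^2$. When $h_i\ll1$, a midpoint step moves it with relative variance $h_i$ and contributes variance $h_i^3$ to the log acceptance ratio. When $h_i\gg1$, the step reflects it through the mode and adds noise of relative variance $1/h_i$. The reflection preserves $f$ if $f$ is even, and two reflections cancel for any $f$. The contribution to the log acceptance ratio then has variance $1/h_i$. Requiring $\sum_ih_i^3=1$ gives $s_-$, and requiring $\sum_i1/h_i=1$ gives $s_+$.

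### 4.1. Acceptance Probability

Let $\mathbb Ea$ be the average acceptance probability in stationarity.

**Theorem 1.** *Consider single or double midpoint steps, with any sequence of time-steps $\Delta s=\Delta s(n)$.*

- *In case (A), $\liminf_n\mathbb Ea>0$ if and only if $\Delta s/s_-$ is bounded.*
- *In case (S), $\liminf_n\mathbb Ea>0$ if and only if $\min\{\Delta s/s_-,\ s_+/\Delta s\}$ is bounded.*

Thus in case (S), with $\kappa>1/2$ and $\Delta s=n^{-\gamma}$, acceptance persists exactly when $\gamma\ge2\kappa+1/3$ **or** $\gamma\le0$.

The closest earlier results are those of Dobson, Sanz-Serna and Zygalakis [8] and Dobson et al. [7]. They find the limiting acceptance probability and jumping distance of the midpoint proposal on scaled products at the scale $s_-$, following the approach of [17]. Theorem 1 exhibits a second range of steps.

The reflection itself has been noticed before. It appears in the large-step analysis of unadjusted $\theta$-methods in [11]. It also appears in the fixed-dimensional tail analysis of [7], which uses a symmetry assumption for this reason. For the unadjusted midpoint scheme, Klatzer et al. [13] obtain a square-root acceleration with $\Delta s\asymp\lambda_1\lambda_n$. That step lies between the two ranges of Theorem 1, so for our targets it does not survive the Metropolis correction.

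There is also a consequence on function space. Let $n=\infty$ and $\kappa>1/2$, and fix $\Delta s$. By Lemma 2 below and Kakutani's theorem [12], the forward and reversed laws of the midpoint proposal under $\pi_0$ are equivalent in case (S) and singular in case (A). In case (S) the method is therefore well defined in the sense of [18]. The function space samplers of [2, 5, 20] rely on a proposal which preserves the reference measure exactly, and this one does not.

### 4.2. One Time-Step

Acceptance alone does not imply mixing, since a long step does little to the fine components except change their signs. The next result gives the actual cost.

**Theorem 2.**

- *If $f$ is not even, then $M_0(n)\asymp n^{2\kappa+1/3}$.*
- *If $f$ is even, then $M_0(n)\asymp\min\{n^{2\kappa+1/3},\ n^{2\kappa}s_+\}$.*

*These orders are attained with $\theta=\frac12$ and $\Delta s\in\{s_-,s_+\}$.*

For even $f$ and $\kappa>1/3$, the long step is the better one. Its cost is $n$ for $\kappa<1/2$, $n\log n$ for $\kappa=1/2$, and $n^{2\kappa}$ for $\kappa>1/2$. The usual tuning at the scale $s_-$ is then only a local optimum.

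### 4.3. Arbitrary Schedules

The short step is slowest on coarse components and the long step on fine ones, which suggests using both. Define

$$M_*(n)=\max_{1\le i\le n}\min\Big\{\frac{\lambda_i^2}{s_-},\frac{s_+}{\lambda_i^2}\Big\}\asymp\begin{cases}n^{2\kappa+1/3},&0<\kappa\le1/6,\\ n^{2/3},&1/6\le\kappa<1/2,\\ n^{2/3}\sqrt{\log n},&\kappa=1/2,\\ n^{\kappa+1/6},&\kappa>1/2.\end{cases} \tag{3}$$

**Theorem 3.**

- *If $f$ is not even, then $M_1(n)\asymp n^{2\kappa+1/3}$.*
- *If $f$ is even, then $M_1(n)\asymp M_*(n)$.*
- *In both cases, $M_2(n)\asymp M_*(n)$.*

*The order $M_*(n)$ is attained by tossing a fair coin at each iteration. On heads, take a single midpoint step with $\Delta s=s_-$. On tails, take a midpoint move with $\Delta s=s_+$, single if $f$ is even and double otherwise.*

The message is that, when the reference measure lives on $\ell^2$, two time-steps reduce the complexity to its square root, and further values of $\Delta s$ or $\theta$ change only the constant. For $\kappa=1$, the decay rate of Brownian motion, the exponent falls from $7/3$ to $7/6$.

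For comparison, the higher-order unpreconditioned proposals of [8] have time-steps $n^{-2\kappa-\mu}$ with $\mu>0$ arbitrarily small. The exponent in (3) is below $2\kappa$ whenever $\kappa>1/3$. Preconditioning with the exact scales, when available, still gives the better scaling $n^{1/3}$ of [3].

Varying the step of an implicit method to treat different parts of the spectrum goes back to Peaceman and Rachford [16]. Random step sizes are studied as a means of making Metropolis-Hastings methods robust in [10]. Our upper bounds use the conductance method of [14], which was applied to Langevin proposals in [6] among others. That method usually discards a set of states whose measure must vanish with the step size, at a logarithmic cost. Here we need only that a smooth cutoff of this set has small gradient, which is how we obtain exact orders.

## 5. Conclusions

For the targets of Section 2 we have shown the following.

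- **Acceptance.** The midpoint proposal has a second range of acceptable time-steps. For single steps, it exists exactly when $f$ is symmetric about its mode.
- **Complexity.** One short and one long step are optimal in order among all state-independent schedules, with the double step used when $f$ is not symmetric.

Several questions remain open.

- **Cost of a step.** We count exact solves of (2). The cost and effect of inexact solves matter in practice, particularly at $\Delta s=s_+$.
- **Initial conditions.** We treat warm starts and fixed accuracy. Cold starts, and the sharp dependence on $W$ and $\varepsilon$, are not addressed.
- **Reference measures.** Our proofs use the product structure of $\pi_0$ and smoothness at the mode. General log-concave measures and Besov priors require further ideas.

## References

[1] A. Beskos, G.O. Roberts and A.M. Stuart, *Optimal scalings for local Metropolis-Hastings chains on nonproduct targets in high dimensions.* Ann. Appl. Probab. **19** (2009), 863–898.

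[2] A. Beskos, G.O. Roberts, A.M. Stuart and J. Voss, *MCMC methods for diffusion bridges.* Stoch. Dyn. **8** (2008), 319–350.

[3] A. Beskos and A.M. Stuart, *MCMC methods for sampling function space.* ICIAM 07 Invited Lectures, European Mathematical Society, 2009.

[4] S.G. Bobkov and C. Houdré, *Isoperimetric constants for product probability measures.* Ann. Probab. **25** (1997), 184–205.

[5] V. Chen, M.M. Dunlop, O. Papaspiliopoulos and A.M. Stuart, *Dimension-robust MCMC in Bayesian inverse problems.* arXiv:1803.03344.

[6] S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic and P. Rigollet, *Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm.* arXiv:2012.12810.

[7] P. Dobson, A. Harrison, T. Klatzer, G.O. Roberts, J.M. Sanz-Serna and K.C. Zygalakis, *Metropolis adjusted implicit midpoint Langevin algorithm: a fully implicit ergodic MCMC method.* arXiv:2611.40727.

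[8] P. Dobson, J.M. Sanz-Serna and K.C. Zygalakis, *Optimal scaling of MCMC algorithms: the Hamiltonian approach.* arXiv:2607.00586.

[9] J. Gao, *Quantum union bounds for sequential projective measurements.* Phys. Rev. A **92** (2015), 052331.

[10] S. Grazzi, S. Livingstone and L. Riou-Durand, *On randomized step sizes in Metropolis-Hastings algorithms.* arXiv:2601.19710.

[11] L. Hodgkinson, R. Salomone and F. Roosta, *Implicit Langevin algorithms for sampling from log-concave densities.* arXiv:1903.12322.

[12] S. Kakutani, *On equivalence of infinite product measures.* Ann. Math. **49** (1948), 214–224.

[13] T. Klatzer, P. Dobson, Y. Altmann, M. Pereyra, J.M. Sanz-Serna and K.C. Zygalakis, *Accelerated Bayesian imaging by relaxed proximal-point Langevin sampling.* arXiv:2308.09460.

[14] L. Lovász and M. Simonovits, *Random walks in a convex body and an improved volume algorithm.* Random Structures Algorithms **4** (1993), 359–412.

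[15] R.M. Neal, *Sampling from multimodal distributions using tempered transitions.* Stat. Comput. **6** (1996), 353–366.

[16] D.W. Peaceman and H.H. Rachford, *The numerical solution of parabolic and elliptic differential equations.* J. SIAM **3** (1955), 28–41.

[17] G.O. Roberts and J.S. Rosenthal, *Optimal scaling of discrete approximations to Langevin diffusions.* JRSSB **60** (1998), 255–268.

[18] L. Tierney, *A note on Metropolis-Hastings kernels for general state spaces.* Ann. Appl. Probab. **8** (1998), 1–9.

[19] J. Vogrinc and W.S. Kendall, *Counterexamples for optimal scaling of Metropolis-Hastings chains with rough target densities.* Ann. Appl. Probab. **31** (2021), 972–1019.

[20] S.J. Vollmer, *Dimension-independent MCMC sampling for inverse problems with non-Gaussian priors.* SIAM/ASA J. Uncertain. Quantif. **3** (2015), 535–561.

## Appendix. Proof of Theorems

Positive constants $c,C$ may change from line to line. They never depend on $n$ or on the move. We work in the coordinates $u_i=x_i/\lambda_i$, $v_i=y_i/\lambda_i$, and write $\mathbb E_0$ for expectation under $\pi_0$. Condition 2 and Markov's inequality give $c\le Z\le1$.

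We use two published results.

**Isoperimetry** [4]. A log-concave density on $\mathbb R$ has a positive Cheeger constant, and its products have Cheeger constants bounded below independently of the dimension. Hence, under any product of copies of $f$, every bounded locally Lipschitz $H$ satisfies

$$\mathbb E|H-\mathbb EH|\le C\,\mathbb E|\nabla H|. \tag{4}$$

**Conductance** [14, Corollary 1.5]. Let $\bar P$ be a lazy $\pi$-reversible kernel and $\zeta\in(0,\frac12)$. Suppose that $\int_A\bar P(x,A^c)\,d\pi\ge\phi\,(\pi(A)-\zeta)$ whenever $\zeta<\pi(A)\le\frac12$. Then, for $\mu\le W\pi$,

$$\|\mu\bar P^N-\pi\|_{TV}\le W\zeta+We^{-N\phi^2/2}. \tag{5}$$

### One component

A single step acts on component $i$, with $h=h_i=\Delta s/\lambda_i^2$, by

$$v=u-hU'(z)+\sqrt{2h}\,\xi,\qquad z=\theta v+(1-\theta)u. \tag{6}$$

With $\varphi$ the standard normal density, its transition density is

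$$q(u,v)=\frac{1+\theta hU''(z)}{\sqrt{2h}}\,\varphi\big(\Xi(u,v)\big),\qquad\Xi(u,v)=\frac{v-u+hU'(z)}{\sqrt{2h}}.$$

Let $p$ be the density of the proposed path of one component when $u\sim f$. Let $\tilde p$ be $p$ evaluated on the reversed path, and put $\rho=\log(\tilde p/p)$. Set

$$\tau=\theta-\tfrac12,\quad d=v-u,\quad z'=z-2\tau d,\quad \xi'=\Xi(v,u),\quad \sigma=\min(h,1/h)^{1/2},$$

with $\tau=0$ for double steps. For a single step,

$$\rho=U(u)-U(v)+\tfrac12(\xi^2-\xi'^2)+\log\frac{1+\theta hU''(z')}{1+\theta hU''(z)}, \tag{7}$$

where

$$\tfrac12(\xi^2-\xi'^2)=\tfrac d2\big(U'(z)+U'(z')\big)+\tfrac h4\big(U'(z)^2-U'(z')^2\big).$$

When $\theta=\frac12$ this reduces to $\rho=U(u)-U(v)+d\,U'(z)$. For a double step, $\rho$ is the sum of two such terms.

We write $\mathcal O(\sigma^j)$ for a quantity bounded by $\sigma^j$ times a fixed polynomial in $|u|$ and the moduli of the noises.

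**Lemma 1.**

*i) If $h\le1$, then $v-u=\mathcal O(\sigma)$. If also $\theta=\frac12$, then $\rho=\mathcal O(\sigma^3)$, and for a single step $\partial_u\rho=\mathcal O(\sigma^3)$ at fixed $\xi$.*

*ii) For a single step with $h\ge1$ and $\theta\ge\frac14$,*
$$U'(z)=\sqrt2\sigma\xi+\mathcal O(\sigma^2),\qquad z=\sqrt2\sigma\xi/b+\mathcal O(\sigma^2),\qquad v+u=(z+2\tau u)/\theta.$$

*iii) For $r\in\{1,2\}$ midpoint steps with $h\ge1$, put $\eta=2\sqrt2\sum_{j\le r}(-1)^j\xi_j$. Then $(-1)^rv=u+\sigma\eta/b+\mathcal O(\sigma^2)$. In case (S),*
$$\rho=\sigma\eta\,\big(u-U'(u)/b\big)+\mathcal O(\sigma^2).$$

*iv) For $\theta=\frac12$ and all $h$, the Fisher information $\mathcal I(u)=\int(\partial_u\log q)^2q\,dv$ satisfies $\mathcal I(u)\le C\sigma^{-2}+C(1+u^2)^{k_0}$ for some fixed $k_0$.*

*Proof.* i) Write (6) as
$$d+h\big(U'(u+\theta d)-U'(u)\big)=-hU'(u)+\sqrt{2h}\,\xi.$$
The two terms on the left have the same sign, so $d=\mathcal O(\sigma)$. For $\theta=\frac12$, $\rho$ is the error of the midpoint quadrature rule, and is $\mathcal O(\sigma^3)$. Differentiating (6) gives $\partial_uv=1+e$ with $|e|\le hU''(z)=\mathcal O(\sigma^2)$. Hence
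$$\partial_u\rho=\big[U'(u)-U'(v)+d\,U''(z)\big]+e\big[U'(z)-U'(v)+\tfrac d2U''(z)\big]=\mathcal O(\sigma^3).$$

ii) Since $d=(z-u)/\theta$, equation (6) reads
$$\sigma^2z/\theta+U'(z)=\sigma\Lambda,\qquad \Lambda=\sqrt2\xi+\sigma u/\theta.$$
Both terms on the left have the sign of $z$, and $|U'(z)|\ge c(1\wedge|z|)$ by Condition 1. If $|z|\le1$, then $|z|\le\sigma|\Lambda|/c$. If $|z|>1$, then $\sigma|\Lambda|\ge c$, so $|z|\le|\Lambda|/\sigma\le\sigma|\Lambda|^3/c^2$. In either case $z=\mathcal O(\sigma)$. The equation then gives the first formula and Taylor's theorem the second. The third is an identity.

iii) Each step has the form $u^{(j)}=2z_j-u^{(j-1)}$, so the formula for $v$ follows from ii). Also $u^{(j)}-u^{(j-1)}=2(-1)^ju+\mathcal O(\sigma)$, whence
$$\sum_jU'(z_j)\,(u^{(j)}-u^{(j-1)})=\sigma\eta u+\mathcal O(\sigma^2).$$
In case (S) we have $U(v)=U((-1)^rv)=U(u)+\sigma\eta U'(u)/b+\mathcal O(\sigma^2)$.

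iv) We have
$$\partial_u\log q=\frac{hU'''(z)}{4+2hU''(z)}+\frac{\xi}{\sqrt{2h}}\Big(1-\frac h2U''(z)\Big).$$
For $h\le1$ this equals $\xi/(\sqrt2\sigma)+\mathcal O(1)$. For $h\ge1$, choose $z_0>0$ with $U''\ge b/2$ on $[-z_0,z_0]$. The first term is bounded when $|z|\le z_0$. Otherwise it is at most $h|U'''(z)|z^2/z_0^2=\mathcal O(1)$ in modulus. By ii), the second term is $-b\xi/(2\sqrt2\sigma)+\mathcal O(1)$. □

We measure the failure of reversibility by

$$D=1-\int\sqrt{p\tilde p}=\frac12\int\big(\sqrt p-\sqrt{\tilde p}\big)^2=\mathbb E\big[(1-e^{\rho/2})^2;\ \rho<0\big]. \tag{8}$$

The last equality uses the symmetry under path reversal; compare [19]. Define

$$w(h)=\begin{cases}h^3,&h\le1,\\ 1\wedge(h^{-1}+\tau^2h),&h>1,\ \text{case (S)},\\ 1,&h>1,\ \text{case (A)}.\end{cases}$$

**Lemma 2.** *Every move satisfies $D\ge c\,w(h)$. If $\theta=\frac12$, then $D\le Ch^3$. If in addition we are in case (S), then $D\le C/h$ and $\sup_hD<1$.*

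*Proof.* By (8), $D\le1\wedge\mathbb E\rho^2/4$, so the upper bounds follow from Lemma 1. Bounded convergence in (8) shows that $D$ is continuous in $(\theta,h)$. Since $D<1$ everywhere, and $D\to0$ at both ends in case (S), we get $\sup_hD<1$.

The lower bound needs three observations. First, put $\bar u=(u+v)/2$. For bounded $h$ and $\bar u$, expanding (7) as $d\to0$ gives

$$\rho=\tau hd\Big(U'U''-\frac{2\theta U'''}{1+\theta hU''}\Big)(\bar u)+\Big(\frac{\tau^2}2-\frac1{24}\Big)d^3U'''(\bar u)+O\big(|\tau|h|d|^3+|d|^5\big). \tag{9}$$

Second, there are no $\theta\in[0,1]$ and $h\ge0$ for which

$$2\theta U'''\equiv U'U''(1+\theta hU''). \tag{10}$$

For $\theta=0$, (10) contradicts $b>0$. For $\theta>0$, it gives $U'''\ge U'U''/2$ on $[0,\infty)$. Then $U''\ge b\,e^{(U-U(0))/2}$ there, which contradicts polynomial growth.

Third, suppose that along a sequence of moves $w\to0$ and $\rho/\sqrt w\to L$ pointwise, where $L$ is odd in the noises and not almost surely zero. Then (8) and Fatou's lemma give $\liminf D/w\ge\mathbb EL^2/8>0$.

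Now suppose that $D/w\to0$ along some sequence of moves; in particular $D\to0$. Passing to a subsequence, the moves are all single or all double, $\theta$ converges, and $h$ converges in $[0,\infty]$.

*Case A: $h\to0$.* By (9), for single steps $\rho/h^{3/2}$ converges to
$$L=\sqrt2\,\tau\xi\,(U'U''-2\theta U''')(u)+\sqrt2\,\big(\tau^2-\tfrac1{12}\big)\xi^3U'''(u).$$
Since $U'''\not\equiv0$, this vanishes only if $\tau^2=1/12$ and (10) holds with $h=0$, which is impossible. For double steps the limit is $-\frac{\sqrt2}{12}(\xi_1^3+\xi_2^3)U'''(u)$, which is also non-zero. The third observation gives a contradiction.

*Case B: $h$ has a finite positive limit.* The limiting move has $D=0$, so $\rho$ vanishes on all paths. For a double step, taking the last two points of the path to be equal shows that the single-step $\rho$ vanishes too. If $\tau\ne0$, the term linear in $d$ in (9) gives (10). If $\tau=0$, the cubic term gives $U'''\equiv0$. Both are impossible.

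*Case C: $h\to\infty$.* For double steps, Lemma 1(iii) gives $L=\eta(u-U'(u)/b)\not\equiv0$, a contradiction.

Consider single steps, and put $t=\tau/\sigma$. We first show that $f$ is even and $t\to0$. Since $D\to0$, the laws of $(u,v)$ and $(v,u)$ merge in total variation. So the law of $(v,\xi')$ tends to that of $(u,\xi)$, and in particular $v$ and $\xi'$ are bounded in probability. The definition of $\Xi$ gives
$$U'(z)/\sigma=\sqrt2\xi+o_P(1),\qquad U'(z')/\sigma=\sqrt2\xi'+o_P(1).$$
Hence $bz/\sigma=\sqrt2\xi+o_P(1)$ and $bz'/\sigma=\sqrt2\xi'+o_P(1)$. It follows that $u+v=z+z'\to0$ in probability, so $f$ is even. As $z'-z=-2\tau d$, we also obtain
$$\xi'=\xi+t\big(2\sqrt2\,bu+o_P(1)\big)+o_P(1).$$
Thus $t$ is bounded. At any limit point $t_\infty$, the variable $\xi+2\sqrt2\,bt_\infty u$ is standard normal. Since $u$ and $\xi$ are independent, comparing variances gives $t_\infty=0$.

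We are therefore in case (S), with $w=\sigma^2+t^2\to0$ and $\tau=o(\sigma)$. Pass to a subsequence on which $(\sigma,t)/\sqrt w$ tends to a unit vector $(c_1,c_2)$. For fixed $(u,\xi)$, Lemma 1(ii) gives $v=-u+2z+o(\sigma)$ and $z'-z=\tau(4u+o(1))$. Therefore
$$U(u)-U(v)=2\sqrt2\,\sigma\xi U'(u)/b+o(\sigma),$$
$$\xi'-\xi=-\sqrt2\,\sigma d+\frac{U'(z')-U'(z)}{\sqrt2\,\sigma}=2\sqrt2\,u(\sigma+bt)+o(\sqrt w).$$
The logarithm in (7) is $O(|\tau|)$, because $U''$ is bounded below near $0$. So $\rho/\sqrt w$ converges to
$$L=2\sqrt2\,\xi\big[c_1(U'(u)/b-u)-c_2bu\big].$$
This is non-zero because $U'$ is not linear, and we again have a contradiction. □

### All components

Let $\mathbf p=\prod_ip_i$ and $\tilde{\mathbf p}=\prod_i\tilde p_i$. In stationarity, accepted paths have the sub-probability density

$$Z^{-1}\min\big\{e^{-\Phi_n(x)}\mathbf p,\ e^{-\Phi_n(y)}\tilde{\mathbf p}\big\}\le C\sqrt{\mathbf p\tilde{\mathbf p}}. \tag{11}$$

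Put $S=\sum_iw(h_i)$, and note that $h_i$ increases with $i$.

**Lemma 3.** *Divide the moves into the following three classes. The stated estimate holds in each.*

*a) $h_n\le1$. Then $S=(\Delta s/s_-)^3$.*

*b) $h_n>1$, case (S) holds, and $\tau^2h_n\le1$. Then $s_+/\Delta s\le C(1+S)^{1+2\kappa}$.*

*c) All other moves. Then $S\ge cn$.*

*Proof.* Part a) is the definition of $s_-$. For c), every $i\ge n/2$ has $h_i\ge4^{-\kappa}h_n$, and hence $w(h_i)\ge4^{-3\kappa}$.

For b), note that $s_+/\Delta s=\sum_i1/h_i$, and that $w(h)\ge1/h$ for $h\ge1$. This settles the case $h_1\ge1$. Otherwise put $j=\Delta s^{-1/(2\kappa)}\in(1,n)$, so that $h_i=(i/j)^{2\kappa}$. At least $j/4$ integers $i$ lie in $(j/2,j]$, and each has $w(h_i)\ge4^{-3\kappa}$. Thus $j\le CS$, and
$$\sum_i1/h_i\le j^{1+2\kappa}+S\le C(1+S)^{1+2\kappa}.\qquad\square$$

**Proof of Theorem 1:**

By (11) and Lemma 2,
$$\mathbb Ea\le C\prod_i(1-D(h_i))\le Ce^{-cS}.$$
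So $\liminf\mathbb Ea>0$ forces $S$ to be bounded, and the stated conditions follow from Lemma 3.

Conversely, under those conditions Lemma 2 shows that $\sum_iD(h_i)$ is bounded. Moreover, $\max_iD(h_i)$ stays away from $1$ for large $n$. In case (S) this is part of Lemma 2, and in case (A) it holds because $h_n\to0$. By the Cauchy-Schwarz inequality,
$$\int\mathbf p\wedge\tilde{\mathbf p}\ge\tfrac12\prod_i(1-D(h_i))^2,$$
which is therefore bounded below. Both end-point marginals of $\mathbf p\wedge\tilde{\mathbf p}$ are at most $\pi_0$. Restricting the left side of (11) to paths with $\sum\omega_iu_i^2\le K$ and $\sum\omega_iv_i^2\le K$ gives
$$\mathbb Ea\ge e^{-B(K)}\Big(\int\mathbf p\wedge\tilde{\mathbf p}-\frac CK\Big).$$
It remains to take $K$ large. □

The next lemma provides all the lower bounds on mixing times. Its last step is similar in spirit to the union bound for successive projections in [9].

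**Lemma 4.** *Fix $m\le n$. Assign to a move the rate $s_-/\lambda_m^2$ if it is in class a) or c), and the rate $\lambda_m^2/s_+$ if it is in class b). A schedule whose moves all have rate at most $\nu$ has mixing time at least $c/\nu$.*

*Proof.* Under $\pi$, the density of $u_m$ is at most $f(0)/Z$. So there is a constant $\ell>0$ such that $|u_m|$ lies in any given interval of length $\ell$ with probability at most $\frac14$. Let
$$F=2\min\{1,\ (|u_m|-t_0)_+/\ell\},$$
with $t_0\in\mathbb R$ chosen so that $\mathbb E_\pi F=1$. Then $F\pi\le W\pi$ is an admissible initial law, and $\|F-1\|_{L^1(\pi)}\ge\frac34$.

Let $P$ be the kernel of a move, and $\mathcal E=\langle F,(I-P)F\rangle_\pi$. The right side of (11) factorises. In the $m$-th factor, use $\sqrt{p\tilde p}\le(p+\tilde p)/2$ and symmetry. With Lemma 2 this gives
$$\mathcal E\le C\Gamma\prod_{i\ne m}(1-D(h_i))\le C\Gamma e^{-cS},\qquad\Gamma=\int\big(1\wedge(|v|-|u|)^2\big)\,p_m.$$
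We bound this in each class, using Lemma 3.

- In class a), Lemma 1(i) gives $\Gamma\le Ch_m=CS^{1/3}s_-/\lambda_m^2$.
- In class b), $\Gamma\le C/h_m$. This is trivial for $h_m\le16$. For $h_m>16$ we have $|\tau|\le h_m^{-1/2}<\frac14$, and Lemma 1(ii) or (iii) applies. Thus $\Gamma\le C(1+S)^{1+2\kappa}\lambda_m^2/s_+$.
- In class c), $\Gamma e^{-cS}\le e^{-cn}\le Cs_-\le Cs_-/\lambda_m^2$.

The factor $e^{-cS}$ absorbs the powers of $S$, so $\mathcal E\le C\nu$ for every move in the schedule.

Now condition on the schedule. Its lazy kernels $T_j=(I+P_j)/2$ are self-adjoint on $L^2(\pi)$, with $0\le T_j\le I$. For any such $T$, and any $g,g'$,
$$\langle g,Tg\rangle+\langle g',(I-T)g'\rangle-\|Tg+(I-T)g'\|^2=\langle g-g',T(I-T)(g-g')\rangle\ge0.$$
The density after $j$ moves is $F_j=T_jF_{j-1}$, with $F_0=F$. Taking $g=F_{j-1}-F$ and $g'=-F$ gives
$$\|F_j-F\|^2\le\|F_{j-1}-F\|^2+C\nu.$$
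Hence $\|F_N-F\|_{L^1(\pi)}\le\sqrt{CN\nu}$, and this bound survives averaging over the schedule. The total variation distance from $\pi$ after $N$ moves is therefore at least $\frac38-\frac12\sqrt{CN\nu}$. For this to be at most $\frac14$ we need $N\ge c/\nu$. □

We turn to the upper bounds. The *short move* is the single midpoint step with $\Delta s=s_-$. A *long move* is a midpoint move in case (S) with $\Delta s=s_+$. For a set of indices $I$, let $\mathbb E_I$ and $\mathrm{Var}_I$ denote expectation and variance under $\pi_0$ with the components outside $I$ held fixed.

**Lemma 5.** *Let $P$ be the kernel of the short move or of a long move. Suppose that $0<\delta\le\sigma_i$ for all $i\in I$. For every $K\ge1$ there is a constant $C_K$, independent of $n$, $I$ and $\delta$, such that every measurable $A$ satisfies*

$$\mathbb E_0\mathrm{Var}_I(\mathbb I_A)\le\frac CK+\frac{C_K}{\delta}\,J(A),\qquad J(A)=\int_AP(u,A^c)\,d\pi.$$

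*Proof.* We may assume that $I$ is non-empty, so that $\delta\le1$.

*Step 1: a function controlling the bad states.* Put $\beta_i=h_i^3$ for the short move and $\beta_i=1/h_i$ for a long move. In both cases $\sum_i\beta_i=1$ and $\beta_i\ge\sigma_i^6$. Let $g_i(u_i)=\mathbb E[\rho_i\mid u_i]$. By Lemma 1, for a sufficiently large fixed $k\ge3k_0$,
$$\mathbb E[\rho_i^2\mid u_i]\le C\beta_i(1+u_i^2)^k,\qquad\mathbb E[v_i^2\mid u_i]\le C(1+u_i^2)^k.$$

For a long move we may also assume $|g_i|\le C\beta_i(1+u_i^2)^k$, because the leading term in Lemma 1(iii) is odd in the noises.

For the short move, Lemma 1(i) gives $\mathbb E_0\,g_i^2+\mathbb E_0(g_i')^2\le C\beta_i$. Reversal symmetry gives $\mathbb E\rho_i=\mathbb E[\rho_i(1-e^{\rho_i});\rho_i<0]$, so $|\mathbb E_0\,g_i|\le\mathbb E\rho_i^2\le C\beta_i$. By independence, $\mathbb E_0(\sum_ig_i)^2\le C$.

Define
$$\Psi(u)=\sum_i(\beta_i+\omega_i)(1+u_i^2)^k+\Big|\sum_ig_i(u_i)\Big|,$$
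omitting the last term for a long move. This function is locally Lipschitz, and the bounds above give

$$\mathbb E_0\Psi\le C,\qquad\mathbb E_0|\nabla\Psi|^2\le C. \tag{12}$$

Let $G=\{\Psi\le2K\}$.

*Step 2: overlap on $G$.* Let $R=\sum_i\rho_i$. For $u\in G$, conditional independence of the components gives
$$\mathbb E[R^2\mid u]\le CK^2,\qquad\mathbb E\Big[\sum_i\omega_iv_i^2\ \Big|\ u\Big]\le CK.$$
The acceptance probability is at least $1\wedge e^{R-\Phi_n(y)}$. By Markov's inequality and Condition 2, with conditional probability at least $\frac78$ it exceeds a constant $\alpha_0=\alpha_0(K)>0$. Writing $Q(u,\cdot)$ for the law of the proposed end point, we obtain

$$P(u,E)\ge\alpha_0\big(Q(u,E)-\tfrac18\big)\qquad\text{for all }u\in G\text{ and measurable }E. \tag{13}$$

Now let $u,u'\in G$ agree outside $I$. On $G$ we have $\sigma_i^2(1+u_i^2)^{k_0}\le(2K)^{1/3}$. So Lemma 1(iv) gives $\mathcal I\le C_K\sigma_i^{-2}$ on the interval between $u_i$ and $u_i'$. Therefore
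$$\big\|\sqrt{q(u_i,\cdot)}-\sqrt{q(u_i',\cdot)}\big\|_{L^2}\le C_K|u_i-u_i'|/\sigma_i.$$
Squared Hellinger distance is subadditive over products, and a second step cannot increase total variation distance. Hence
$$\|Q(u,\cdot)-Q(u',\cdot)\|_{TV}\le C_K|u-u'|/\delta.$$
When the right side is at most $\frac14$, (13) gives $P(u,A^c)+P(u',A)\ge\alpha_0/2$.

We can thus choose $\alpha=\alpha(K)\in(0,1)$ with two properties. First, $\pi\ge\alpha\pi_0$ on $G$, by Condition 2. Second,

$$P(u,A^c)+P(u',A)\ge2\alpha \tag{14}$$

whenever $u,u'\in G$ agree outside $I$ and $|u-u'|\le\alpha\delta$.

*Step 3: isoperimetry with a cutoff.* Let
$$A_1=\{u\in G\cap A:P(u,A^c)<\alpha\},\qquad A_2=\{u\in G\setminus A:P(u,A)<\alpha\},$$
and $A_3=G\setminus(A_1\cup A_2)$. Reversibility gives $\alpha\pi(A_3)\le2J(A)$, so $\pi_0(A_3)\le2J(A)/\alpha^2$.

Fix the components outside $I$. By (14), the sections of $A_1$ and $A_2$ are at distance at least $\alpha\delta$. As a function of the remaining components, define
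$$H=\min\{1,(2-\Psi/K)_+\}\cdot\Big(1-\frac{\mathrm{dist}(\cdot,A_1)}{\alpha\delta}\Big)_+,$$
where the distance to an empty section is infinite. The first factor vanishes off $G$. The second equals $1$ on $A_1$ and $0$ on $A_2$, so its gradient vanishes almost everywhere on these sets. Consequently, almost everywhere,
$$|\nabla H|\le\frac{|\nabla\Psi|}K+\frac{\mathbb I_{A_3}}{\alpha\delta},\qquad|H-\mathbb I_A|\le\mathbb I_{A_3}+\mathbb I_{\{\Psi>K\}}.$$
By (4),
$$2\,\mathrm{Var}_I(\mathbb I_A)=\mathbb E_I|\mathbb I_A-\mathbb E_I\mathbb I_A|\le C\,\mathbb E_I|\nabla H|+2\,\mathbb E_I|H-\mathbb I_A|.$$
Insert the two preceding bounds and integrate over the components outside $I$. The lemma follows from (12) and the bound on $\pi_0(A_3)$. □

**Proof of Theorem 2:**

- *Lower bounds.* If the repeated move is in class a) or c), Lemma 4 with $m=1$ gives a mixing time of at least $c/s_-$. If it is in class b), Lemma 4 with $m=n$ gives at least $c\,n^{2\kappa}s_+$. Class b) contains no single steps when $f$ is not even.

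- *Upper bounds.* Put $\zeta=\varepsilon/(2W)$, and let $\zeta<\pi(A)\le\frac12$. Since $\pi_0\ge Z\pi$,
$$\mathrm{Var}_{\pi_0}(\mathbb I_A)\ge Z\zeta/2\ge c. \tag{15}$$
Apply Lemma 5 with $I=\{1,\dots,n\}$ and $\delta=\min_i\sigma_i$. Choose $K$ so large that $C/K$ is at most half the constant in (15). This gives $J(A)\ge c\delta$, and (5) bounds the mixing time by $C\delta^{-2}$. For the short move $\delta^{-2}=1/s_-$. For the long move $\delta^{-2}=n^{2\kappa}s_+$. □

**Proof of Theorem 3:**

- *Lower bounds.* For each $m$, every move has rate at most $\max\{s_-/\lambda_m^2,\ \lambda_m^2/s_+\}$. Lemma 4, optimised over $m$, gives $M_1(n)\ge M_2(n)\ge cM_*(n)$. If $f$ is not even, all single steps are in class a) or c), and $m=1$ gives $M_1(n)\ge c/s_-$. The matching upper bound in that case is Theorem 2.

- *Upper bounds.* The lazy coin-tossing chain has kernel $\frac12I+\frac14P_-+\frac14P_+$, where $P_-$ is the short move and $P_+$ the long one. Let
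$$I_-=\{i:s_-/\lambda_i^2\ge\lambda_i^2/s_+\},$$
let $I_+$ be its complement, and put $\delta=M_*(n)^{-1/2}$. The short move has $\sigma_i^2=s_-/\lambda_i^2\ge\delta^2$ on $I_-$. The long move has $\sigma_i^2=\lambda_i^2/s_+\ge\delta^2$ on $I_+$. The Efron-Stein inequality for these two independent blocks, followed by Lemma 5, gives
$$\mathrm{Var}_{\pi_0}(\mathbb I_A)\le\mathbb E_0\mathrm{Var}_{I_-}(\mathbb I_A)+\mathbb E_0\mathrm{Var}_{I_+}(\mathbb I_A)\le\frac CK+\frac{C_K}\delta\big(J_-(A)+J_+(A)\big).$$
For $\zeta<\pi(A)\le\frac12$, (15) and a sufficiently large fixed $K$ give $J_-(A)+J_+(A)\ge c\delta$. By (5), the mixing time is at most $C\delta^{-2}=CM_*(n)$.

- *Evaluation of (3).* The function $t\mapsto\min\{t/s_-,\ s_+/t\}$ increases up to $t_*=\sqrt{s_-s_+}$ and then decreases, with maximum $\sqrt{s_+/s_-}$. The numbers $\lambda_i^2$ run from $1$ to $n^{-2\kappa}$, with consecutive ratios at most $4^\kappa$. Also, $s_+$ is of order $n^{1-2\kappa}$, $\log n$ or $1$ according as $\kappa<1/2$, $\kappa=1/2$ or $\kappa>1/2$. For $\kappa\le1/6$ we have $t_*\ge c$, so $M_*(n)\asymp1/s_-$. For $\kappa\ge1/6$ we have $c\,n^{-2\kappa}\le t_*\le C$, so $M_*(n)\asymp\sqrt{s_+/s_-}$. These are the orders stated in (3). □
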